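# Local Soft Thresholding and Stable $m$-Term Approximation for Nongreedy Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft thresholding with regard to an unconditional basis is a Lipschitz mapping, but it is near best for every function only if the basis is greedy. We ask whether a nongreedy basis admits another mapping with both properties. We prove that every unconditional basis of $L_p$, $1<p<\infty$, does, provided $2m$ terms are allowed in place of $m$. The mapping is a soft thresholding whose thresholds are averages of pointwise ones.

We find the order of the best Lipschitz constant for any number of extra terms in two cases: all unconditional bases of $L_p[0,1]$, $1<p\le2$, and Temlyakov's universal basis $U^d$ in $L_p$, $1<p<\infty$. The positive result extends to unconditional bases of complemented subspaces of mixed norm spaces with exponents in $(1,\infty)$. It fails for an unconditional basic sequence in $L_p$, $1\le p<2$, for which a bounded Lipschitz constant requires at least of order $m^{1+\delta}$ terms, $\delta=\delta(p)>0$.

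*AMS classification:* 41A46, 41A65, 46B15.

*Key words and phrases:* Best $m$-term approximation, Soft thresholding, Unconditional basis, Lipschitz mapping.

## 1. Introduction

This paper concerns the compatibility of two requirements on a method of $m$-term approximation: near best accuracy for each individual function, and stability. Let $\Psi=\{\psi_i\}$ be a basis of a real or complex Banach space $X$, with coefficient functionals $c_i$. Denote by $\Sigma_m$ the set of elements with at most $m$ nonzero coefficients, and put
$$\sigma_m(f):=\inf_{g\in\Sigma_m}\|f-g\|.$$

Temlyakov [13] proved that the tensor product basis $U^d$ is universal for anisotropic Hölder–Nikol'skii classes and that the greedy algorithm attains the optimal rate on them. In [13, S.4] he showed that soft thresholding is Lipschitz, uniformly in the threshold, for every unconditional basis. He also observed that it is near best for all $f$ exactly when the basis is greedy. However, $U^d$ is not greedy in $L_p$ if $d\ge2$ and $p\ne2$. This suggests a question. *Does $U^d$, or more generally a nongreedy unconditional basis, admit any method that is both Lipschitz and near best for every function?* We measure this by the following quantity.

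**Definition 1.1.** For $1\le m\le n$ let $\Lambda_{m,n}(\Psi,X)$ be the infimum of the Lipschitz constants of mappings $P:X\to\Sigma_n$ such that $P(g)=g$ for all $g\in\Sigma_m$.

A near best mapping must fix $\Sigma_m$. Conversely, for $P$ as in the definition the triangle inequality gives
$$\|f-P(f)\|\le(1+\operatorname{Lip}P)\,\sigma_m(f),\qquad f\in X. \tag{1.1}$$
Thus $\Lambda_{m,n}$ controls accuracy and stability together. Clearly $\Lambda_{m,n}\ge1$. Throughout the paper
$$\kappa:=n+1-m,\qquad \rho:=(n+1)/\kappa .$$

In Section 2 we prove that every unconditional basis of $L_p$, $1<p<\infty$, satisfies
$$\Lambda_{m,n}(\Psi,L_p)\ll\rho^{1/\min(p,2)}. \tag{1.2}$$
In particular, any fixed proportion of extra terms gives constants independent of $m$. The proof covers complemented subspaces of mixed norm spaces, and hence the canonical basis of $\ell_p(\ell_q)$, $1<p,q<\infty$.

The method is simplest to describe when the unconditional basis is also orthonormal. Given a finite sum $f=\sum c_i\psi_i$ and $t>0$, we find at each point $x$ a threshold $\tau(x)$ from the scalar equation
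$$\tau(x)^2\Big(\sum_i\min(|c_i|,\tau(x))^2|\psi_i(x)|^2\Big)^{p/2-1}=t^p .$$
Points where all $c_i\psi_i$ vanish play no role. We then set
$$g_i:=\int\min(|c_i|,\tau(x))\,|\psi_i(x)|^2dx,\qquad T_t(f):=\sum_i\operatorname{sign}(c_i)\,(|c_i|-2g_i)_+\psi_i .$$
We call this *local soft thresholding*. It is Lipschitz uniformly in $t$, and the number $M_t(f)$ of its nonzero terms satisfies
$$\|f-T_t(f)\|^p+t^pM_t(f)\ll\min_{m\ge0}\big(\sigma_m(f)^p+t^pm\big). \tag{1.3}$$
To obtain (1.2) we take $t=m^{-1/p}\sigma_m(f)$ and enlarge the factor 2.

In Section 3 we show that (1.2) gives the right order for *every* unconditional basis of $L_p[0,1]$, $1<p\le2$. For the basis $U^d$ we prove, for all $1<p<\infty$ and $1\le m\le n$,
$$\Lambda_{m,n}(U^d,L_p)\asymp\rho^{1/p}\min\big(\rho,(\log(n+1))^{d-1}\big)^{(1/2-1/p)_+}. \tag{1.4}$$

The Lipschitz theorem of [13] holds in any Banach space, and one might expect the same of the boundedness of $\Lambda_{m,2m}$. Section 4 shows that this is false. For $1\le p<2$ we construct a subspace $X\subset L_p$ with an unconditional basis such that
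$$\Lambda_{m,n}(\Psi,X)\gg m^{1+\delta}/n,\qquad\delta=\delta(p)>0. \tag{1.5}$$

We compare these results with what is known for greedy algorithms. For the tensor product Haar basis the thresholding greedy algorithm loses the factor $(\log m)^{(d-1)|1/2-1/p|}$ (see [12], [15]). Allowing $Cm$ terms does not make it near best for any nongreedy unconditional basis [5]. The Weak Chebyshev Greedy Algorithm needs of order $m(\log m)^{p'(d-1)(1/p-1/2)}$ steps for that Haar basis when $1<p\le2$ and the Littlewood–Paley norm is used. In $\ell_p(\ell_q)$ it needs of order $m^{\max(p'/q',q'/p')}$ steps. Both results are from [4], and neither concerns stability.

Continuous and Lipschitz methods that are optimal on a function class were studied in [3], [6] and [2]. The stability of near best approximation is surveyed in [1].

Some ingredients of our proofs are classical. Treating a coefficient space as a retract of $L_p(\ell_2)$ is standard in interpolation theory. Testing a coefficient on a fixed portion of its support is an idea found in Frazier and Jawerth [8]. The density $w$ in Section 2 is modeled on Lozanovskii's factorization [11]. Topological lower bounds for continuous methods appear, for instance, in [3].

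We write $a\ll b$ if $a\le Cb$, where $C$ may depend on the space and the basis but not on $m$, $n$, the thresholds or the functions involved. We write $a\asymp b$ if $a\ll b\ll a$. The function $\eta(c,a):=\operatorname{sign}(c)(|c|-a)_+$, defined for $a\ge0$, satisfies
$$|\eta(c,a)-\eta(c',a')|\le|c-c'|+|a-a'|. \tag{1.6}$$

## 2. The Upper Estimates for Local Soft Thresholding

Let $\Omega=\Omega_1\times\dots\times\Omega_\nu$ be a product of $\sigma$-finite measure spaces and let $\mathbf p=(p_1,\dots,p_\nu)\in(1,\infty)^\nu$. The norm of $L_{\mathbf p}$ is obtained by taking successively the norms of $L_{p_1}(\Omega_1),\dots,L_{p_\nu}(\Omega_\nu)$. The case $\nu=1$ is that of $L_p$. Put
$$p:=p_\nu,\qquad r:=\min(2,p_1,\dots,p_\nu).$$

In this section $\Psi$ is an unconditional basis of a complemented subspace $X$ of $L_{\mathbf p}$. Thus there are biorthogonal functions $\psi_i^*\in L_{\mathbf p'}$ and a number $K$ such that
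$$\Big\|\sum_i\theta_i\Big(\int h\psi_i^*\Big)\psi_i\Big\|\le K\|h\|,\qquad h\in L_{\mathbf p},\quad|\theta_i|\le1. \tag{2.1}$$
All constants in this section depend only on $\mathbf p$ and $K$. We first work with a finite set $\mathcal I$ of indices and regard $E:=L_{\mathbf p}(\ell_2(\mathcal I))$ as a space of functions on $\mathcal I\times\Omega$.

**Lemma 2.1.** *For any scalars $c_i$ and any $H=(H_i)\in E$ we have*
$$\|(c_i\psi_i)\|_E\ll\Big\|\sum_ic_i\psi_i\Big\|,\qquad\Big\|\sum_i\Big(\int|H_i\psi_i^*|\Big)\psi_i\Big\|\ll\|H\|_E .$$

**Proof.** In $L_{\mathbf p}$ and in $L_{\mathbf p'}$ the average of $\|\sum\pm h_i\|$ over the signs is equivalent to $\|(\sum|h_i|^2)^{1/2}\|$ (see [10, Theorem 1.d.6]). Together with (2.1) this gives the first inequality.

Let $h^*\in L_{\mathbf p'}$ have norm one and put $d_i:=\int\psi_ih^*$. The dual form of (2.1) gives $\|\sum\pm d_i\psi_i^*\|_{\mathbf p'}\le K$. Hence $\|(d_i\psi_i^*)\|_{L_{\mathbf p'}(\ell_2)}\ll1$, and Hölder's inequality yields $\sum_i|d_i|\int|H_i\psi_i^*|\ll\|H\|_E$. Taking the supremum over $h^*$ proves the second inequality. ∎

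We next construct a stable truncation in $E$.

**Definition 2.1.** Let $q\ge r$. A Banach function lattice $Y$ has *property $(T_q)$* if the following holds with some constant $A$. For every integrable weight $k\ge0$ one can assign to each $t>0$ and $0\le F\in Y$ functions $G=G_t(F)$ and $w=w_t(F)$ such that:

(a) $0\le G\le F$ and $0\le w\le t^qk$, and $w=t^qk$ on the set $\{G<F\}$;

(b) $\int w=\|G\|^q$, and $\int_Dw\le\|G\|^{q-r}\|G\chi_D\|^r$ for every measurable $D$;

(c) for $\lambda\ge1$,
$$\|G_t(F)\|\le\|G_{\lambda t}(F)\|\le\lambda\|G_t(F)\|,\qquad\|G_{\lambda t}(F)-G_t(F)\|\le A(\lambda-1)\|G_t(F)\|;$$

(d) $\|G_t(F)-G_t(F')\|\le A\|F-F'\|$.

**Lemma 2.2.** *If $q,\tilde q\ge r$, then $(T_q)$ implies $(T_{\tilde q})$, with a constant depending only on $A,q,\tilde q$.*

**Proof.** Put $N(t):=\|G_t(F)\|$. If $N$ vanishes at one point, then it vanishes identically by (c), and $k=0$ on $\{F>0\}$ by (a) and (b). In this case take $\tilde G_s=\tilde w_s=0$ for all $s$.

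Otherwise define $s=s(t)$ by
$$s^{\tilde q}=t^qN(t)^{\tilde q-q}.$$
Let $\lambda\ge1$, $\mu:=s(\lambda t)/s(t)$ and $a:=N(\lambda t)/N(t)$. Then $1\le a\le\lambda$ and $\mu^{\tilde q}=\lambda^qa^{\tilde q-q}$, so that
$$\lambda^{\min(q,\tilde q)}\le\mu^{\tilde q}\le\lambda^{\max(q,\tilde q)},\qquad a\le\mu. \tag{2.2}$$
In particular, $t\mapsto s$ is an increasing homeomorphism of $(0,\infty)$. Set
$$\tilde G_s(F):=G_t(F),\qquad\tilde w_s(F):=N(t)^{\tilde q-q}w_t(F).$$
Properties (a) and (b) with exponent $\tilde q$ are immediate.

The first part of (c) is the inequality $1\le a\le\mu$. If $\mu\le2$, then $\lambda-1\ll\mu-1$ by (2.2), and the second part of (c) follows from the same property of $G$. If $\mu>2$, it follows from the triangle inequality and $1+\mu\le3(\mu-1)$.

We prove (d). Let $\varepsilon:=\|F-F'\|$ and assume, by symmetry, that $N:=\|\tilde G_s(F)\|\ge\|\tilde G_s(F')\|$. If $N\le2A\varepsilon$, the triangle inequality suffices.

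Otherwise let $t$ correspond to $s$ and $F$, and put $N':=\|G_t(F')\|$. Then $|N'/N-1|\le A\varepsilon/N<1/2$. We have $G_t(F')=\tilde G_{s'}(F')$ with $s'/s=(N'/N)^{1-q/\tilde q}$, and therefore
$$\max(s/s',s'/s)-1\ll\varepsilon/N.$$
Using (d) for $G$ and (c) for $\tilde G$ we obtain
$$\|\tilde G_s(F)-\tilde G_s(F')\|\le A\varepsilon+\|\tilde G_{s'}(F')-\tilde G_s(F')\|\ll\varepsilon+\frac\varepsilon N N'\ll\varepsilon .\qquad∎$$

**Lemma 2.3.** *The space $E$ has property $(T_p)$ with a constant depending only on $\mathbf p$.*

**Proof.** The space $\ell_2(\mathcal I)$ has $(T_2)$ with $A=1$: take $G=\min(F,t\sqrt k)$ and $w=G^2$.

Suppose that $Y$ is the space obtained after $j-1$ integrations. By Lemma 2.2 it has $(T_{p_j})$. On $L_{p_j}(\Omega_j;Y)$ we apply the truncation of $Y$ to almost every section, with the same $t$ and with the corresponding section of $k$. Property (a) is pointwise. Properties (c), (d) and the equality in (b) follow by integrating $p_j$th powers. The inequality in (b) follows from Hölder's inequality, since $r\le p_j$.

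The construction uses only pointwise Borel operations, integration, and inversion of continuous increasing functions. All of these preserve measurable dependence on the remaining variables. After $\nu$ steps we reach $E$. ∎

We now define the algorithm. Put
$$Z_i:=\int|\psi_i\psi_i^*|\ge1,\qquad k_i:=|\psi_i\psi_i^*|/Z_i,$$
so that each $k_i$ is a probability density. For $f=\sum_{i\in\mathcal I}c_i\psi_i$ let $F:=(|c_i\psi_i|)$, and let $G=(G_i)=G_t(F)$ be the truncation of Lemma 2.3 with the weight $k=(k_i)$. For $\Gamma\ge2$ define
$$g_i:=Z_i^{-1}\int G_i|\psi_i^*|,\qquad T_{t,\Gamma}(f):=\sum_i\eta(c_i,\Gamma g_i)\psi_i .$$
An index with $c_i=0$ has $G_i=0$ and does not affect the other components. Hence the definition is independent of the choice of $\mathcal I$. For an orthonormal basis and $\nu=1$, the mapping $T_t:=T_{t,2}$ is the one described in Section 1.

We also put $G_0(F):=0$, so that $T_{0,\Gamma}(f)=f$. By (1.6), unconditionality and Lemma 2.1,
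$$\|f-T_{t,\Gamma}(f)\|\ll\Gamma\|G_t(F)\|_E,\qquad\|F-F'\|_E\ll\|f-f'\|, \tag{2.3}$$
$$\|T_{t,\Gamma}(f)-T_{t',\Gamma}(f')\|\ll\|f-f'\|+\Gamma\|G_t(F)-G_{t'}(F')\|_E . \tag{2.4}$$

**Lemma 2.4.** *Let $t>0$, $m\ge0$, and let $M$ be the number of nonzero terms of $T_{t,\Gamma}(f)$. Then*
$$\|G\|_E\ll m^{1/p}t+\sigma_m(f), \tag{2.5}$$
$$t^p(M-m)\ll\Gamma^{-r}\|G\|_E^{p-r}\sigma_m(f)^r. \tag{2.6}$$

**Proof.** By unconditionality and Lemma 2.1 there is $J\subset\mathcal I$ with $\#J\le m$ such that $\|F\chi_R\|_E\ll\sigma_m(f)$, where $R:=(\mathcal I\setminus J)\times\Omega$. By (a) and (b),
$$\|G\|_E^p=\int_{J\times\Omega}w+\int_Rw\le mt^p+C\|G\|_E^{p-r}\sigma_m(f)^r.$$
One of the two terms on the right is at least half of the left side. This gives (2.5).

Suppose that the $i$th term survives, that is, $|c_i|>\Gamma g_i$. Then
$$\int_{\{\psi_i\ne0\}}\frac{G_i}{F_i}\,k_i=\frac{g_i}{|c_i|}<\frac1\Gamma .$$
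By Markov's inequality the set $D_i:=\{G_i<2F_i/\Gamma\}$ satisfies $\int_{D_i}k_i\ge1/2$.

Let $D$ be the union of the sets $\{i\}\times D_i$ over the surviving indices $i\notin J$. Since $\Gamma\ge2$, we have $G<F$ on $D$, and so $w=t^pk$ there. Consequently
$$\tfrac12t^p(M-m)\le\int_Dw\le\|G\|_E^{p-r}\|G\chi_D\|_E^r\le\|G\|_E^{p-r}(2/\Gamma)^r\|F\chi_R\|_E^r,$$
which proves (2.6). ∎

**Theorem 2.1.** *Let $\Psi$ be an unconditional basis of a complemented subspace $X$ of $L_{\mathbf p}$, $\mathbf p\in(1,\infty)^\nu$. Then the mappings $T_t$, $t>0$, extend to Lipschitz mappings of $X$ with a constant independent of $t$, and (1.3) holds for all $f\in X$ with $p=p_\nu$.*

**Proof.** For finite sums the Lipschitz property follows from (2.3), (2.4) and (d). Inequality (1.3) follows from (2.3), (2.5) and (2.6). We extend $T_t$ by continuity. Inequality (1.3) is preserved, because each $\sigma_m$ is continuous and the number of nonzero coefficients is lower semicontinuous. ∎

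**Theorem 2.2.** *Under the assumptions of Theorem 2.1 we have, for all $1\le m\le n$,*
$$\Lambda_{m,n}(\Psi,X)\ll\rho^{1/r},\qquad r=\min(2,p_1,\dots,p_\nu).$$

**Proof.** For a finite sum $f$ put $t(f):=m^{-1/p}\sigma_m(f)$ and $P(f):=T_{t(f),\Gamma}(f)$. Then $P$ fixes $\Sigma_m$. By Lemma 2.4,
$$\|G_{t(f)}(F)\|_E\ll\sigma_m(f), \tag{2.7}$$
and $P(f)$ has at most $m+Cm\Gamma^{-r}$ nonzero terms. Since $m/\rho<\kappa$, we can choose $\Gamma=C_1\rho^{1/r}\ge2$ so that $Cm\Gamma^{-r}<\kappa$. Then $P(f)\in\Sigma_n$.

Let $\sigma:=\sigma_m(f)\le\sigma':=\sigma_m(f')$, and write $t=t(f)$, $t'=t(f')$. Note that $\sigma'-\sigma\le\|f-f'\|$. If $\sigma>0$, then (c), (d) and (2.7) give
$$\|G_t(F)-G_{t'}(F')\|_E\le A\Big(\frac{\sigma'}\sigma-1\Big)\|G_t(F)\|_E+A\|F-F'\|_E\ll\|f-f'\|.$$
If $\sigma=0$, the same bound follows from (2.7) applied to $f'$. By (2.4), $\operatorname{Lip}P\ll\Gamma$. Since $\Sigma_n$ is closed, the continuous extension of $P$ maps $X$ into $\Sigma_n$. ∎

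## 3. Sharp Orders for Bases of $L_p$

We begin with a lower bound that uses only continuity. For a finite set $J$ of indices write $\mathbf 1_J:=\sum_{i\in J}\psi_i$.

**Lemma 3.1.** *Let $\Psi$ be a basis of $X$ for which all coefficient multipliers bounded by one have norm at most $K$. Let $\rho\ge2$, and let $P:X\to\Sigma_n$ be continuous and satisfy $\|f-P(f)\|\le B\sigma_m(f)$ for all $f$. Then every set $\mathcal I$ of $n+1$ indices has subsets $\mathcal I_+,\mathcal I_-$, each of cardinality at least $(n+1)/2$, such that*
$$\|\mathbf 1_{\mathcal I_+}\|\le2K^2B\|\mathbf 1_J\|\qquad\text{for all }J\subset\mathcal I_-,\ \#J=\kappa .$$

**Proof.** Let $H$ be large. For $a\in[1,H]^{\mathcal I}$ put $f_a:=\sum_{i\in\mathcal I}a_i\psi_i$. By Brouwer's theorem there is $a$ such that
$$a_i=H-(H-1)\min\big(1,2|c_i(P(f_a))|\big),\qquad i\in\mathcal I.$$
Write $f:=f_a$. If $a_i>1$, then $|c_i(P(f))|<1/2$, and hence $|c_i(f-P(f))|\ge a_i/2$.

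Since $P(f)\in\Sigma_n$, some $i\in\mathcal I$ has $c_i(P(f))=0$ and $a_i=H$. Therefore $\|f-P(f)\|\ge K^{-1}H\min_{\mathcal I}\|\psi_i\|$. If $\kappa$ of the numbers $a_i$ were equal to 1, we would have $\sigma_m(f)\le\sum_{\mathcal I}\|\psi_i\|$, which is impossible for large $H$.

Thus fewer than $\kappa\le(n+1)/2$ of the $a_i$ equal 1, and a median $a_*$ of these numbers exceeds 1. Put $\mathcal I_+:=\{i:a_i\ge a_*\}$ and $\mathcal I_-:=\{i:a_i\le a_*\}$. For $J$ as in the statement, $\#(\mathcal I\setminus J)=m$, and so
$$\frac{a_*}2\|\mathbf 1_{\mathcal I_+}\|\le K\|f-P(f)\|\le KB\Big\|\sum_{i\in J}a_i\psi_i\Big\|\le K^2Ba_*\|\mathbf 1_J\|.\qquad∎$$

By (1.1) the lemma applies to the mappings of Definition 1.1, with $B=2\operatorname{Lip}P$. For $\rho<2$ the lower bounds below follow from $\Lambda_{m,n}\ge1$.

**Theorem 3.1.** *Let $\Psi$ be an unconditional basis of $L_p[0,1]$. Then*
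$$\Lambda_{m,n}(\Psi,L_p)\asymp\rho^{1/p},\quad1<p\le2;\qquad\rho^{1/p}\ll\Lambda_{m,n}(\Psi,L_p)\ll\rho^{1/2},\quad2<p<\infty.$$
*For $p>2$ each of the two extreme orders is attained by some basis.*

**Proof.** The upper bounds are contained in Theorem 2.2. Normalize $\Psi$. If it has a subsequence equivalent to the canonical basis of $\ell_q$, then Lemma 3.1 gives $\Lambda_{m,n}\gg\rho^{1/q}$. By Kadec and Pełczyński [9], every normalized unconditional basis of $L_p[0,1]$, $1<p<\infty$, has such a subsequence with $q=p$.

Since $L_p$ is isomorphic to $L_p\oplus\ell_2$, it has an unconditional basis with such a subsequence for $q=2$. This basis attains $\rho^{1/2}$ when $p>2$. The order $\rho^{1/p}$ is attained in the case $d=1$ of Theorem 3.2 below. ∎

We turn to the basis $U^d$ of [13, S.3]. The univariate system is indexed by the dyadic subintervals of $[0,1)$. It consists of $U_{[0,1)}=1$ and the functions
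$$U_I(x)=2^{-j/2}\sum_{2^j\le l<2^{j+1}}e^{\pm il(x-2\pi k2^{-j})},\qquad j\ge0,\quad0\le k<2^j,$$
where $I$ is the right half (sign $+$) or the left half (sign $-$) of $[k2^{-j},(k+1)2^{-j})$. The orthonormal system $U^d$ is its $d$-fold tensor product, indexed by dyadic rectangles. Put $u_I:=|I|^{1/2-1/p}U_I$. Then
$$\Big\|\sum_Ic_Iu_I\Big\|_p\asymp\Big\|\Big(\sum_I|c_I|^2|I|^{-2/p}\chi_I\Big)^{1/2}\Big\|_p,\qquad1<p<\infty. \tag{3.1}$$

We recall the standard argument for this equivalence with the Haar system (cf. [14]). Each $U_I$ is the projection onto its dyadic frequency rectangle of a normalized, shifted product $V_I$ of de la Vallée Poussin kernels. For the $I$ that share one frequency rectangle, the quadratic decay of these kernels gives
$$\Big|\sum a_IV_I(2\pi x)\Big|\ll\mathcal M\Big(\sum|a_I||I|^{-1/2}\chi_I\Big)(x),$$
where $\mathcal M$ is the composition of the $d$ univariate periodic maximal operators. The Littlewood–Paley theorem, the $\ell_2$-valued Riesz theorem on rectangular partial sums, and the Fefferman–Stein inequality [7] now give the upper bound in (3.1) for all $p$. The lower bound follows from the upper bound for $p'$ by duality, since both $U^d$ and the Haar system are orthonormal.

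For $2\le p<\infty$ we shall use the inequalities
$$\Big(\sum_I|c_I|^p\Big)^{1/p}\le C_0\Big\|\sum_Ic_Iu_I\Big\|_p,\qquad\Big\|\sum_{I\in J}u_I\Big\|_p\ll(\#J)^{1/p}\big(\log(\#J+1)\big)^{(d-1)(1/2-1/p)}. \tag{3.2}$$
The first is immediate from (3.1). The second is, through (3.1), the estimate for the Haar system due to Wojtaszczyk [15]; see [12] for $d=2$.

**Theorem 3.2.** *For $d\ge1$, $1<p<\infty$ and $1\le m\le n$ we have*
$$\Lambda_{m,n}(U^d,L_p)\asymp\rho^{1/p}\min\big(\rho,(\log(n+1))^{d-1}\big)^{(1/2-1/p)_+}.$$

**Proof.** The case $p\le2$ follows from the first relation of Theorem 3.1. Let $p>2$.

We prove the upper bound first. For $f=\sum c_Iu_I$ put
$$t(f):=C_0\kappa^{-1/p}\sigma_m(f),\qquad P(f):=\sum_I\eta(c_I,t(f))u_I.$$
Any element of $\Sigma_m$ omits at least $\kappa$ of the $n+1$ largest coefficients of $f$. By (3.2), the $(n+1)$st largest modulus of a coefficient is therefore at most $t(f)$. Hence $P(f)\in\Sigma_n$, and clearly $P$ fixes $\Sigma_m$.

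The difference $P(f)-P(f')$ has at most $2n$ terms. By (1.6) and (3.2),
$$\operatorname{Lip}P\ll\rho^{1/p}(\log(n+1))^{(d-1)(1/2-1/p)}.$$
The smaller of this bound and the bound $\rho^{1/2}$ of Theorem 2.2 is the required one.

For the lower bound let $\rho\ge2$. The dyadic rectangles of volume $2^{-j}$ form $b=\binom{j+d-1}{d-1}$ layers, each of which is a partition of $[0,1)^d$. Take the least $j$ with $b2^j\ge n+1$. Then $b2^j\asymp n$ and $b\asymp(\log(n+1))^{d-1}$.

Apply Lemma 3.1 to the basis $\{u_I\}$ and any set $\mathcal I$ of $n+1$ such rectangles. Estimating the right side of (3.1) from below by its $L_2$-norm, we get
$$\|\mathbf 1_{\mathcal I_+}\|_p\gg2^{j/p}(2^{-j}n)^{1/2}\asymp n^{1/p}b^{1/2-1/p}.$$
Put $b':=\lceil2b/\rho\rceil\le b$. The $b'$ layers that contain the most elements of $\mathcal I_-$ contain at least $(b'/b)(n+1)/2\ge\kappa$ of them. Choose $J$ among these elements. Then $\sum_{I\in J}\chi_I\le b'$, and (3.1) gives
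$$\|\mathbf 1_J\|_p\ll\kappa^{1/p}(b')^{1/2-1/p}.$$
Since $b/b'\asymp\min(\rho,b)$, Lemma 3.1 completes the proof. ∎

**Remark 3.1.** The same proof applies to the tensor product Haar basis. Taking $n=2m$ in Theorem 3.2, we obtain uniformly Lipschitz mappings $P_m:L_p\to\Sigma_{2m}$ such that
$$\sup_{f\in\mathcal F}\|f-P_m(f)\|_p\le C(p,d)\sup_{f\in\mathcal F}\sigma_m(f)$$
for every class $\mathcal F\subset L_p$. In this sense the algorithmic step of the strategy of [13] can be carried out stably for all function classes at once.

## 4. Complementation Cannot Be Dropped

In the example below, the coefficients that must be kept can be recognized only by looking at other coefficients, and those other coefficients can be changed at a small cost in norm.

**Theorem 4.1.** *Let $1\le p<2$ and $\gamma:=1/p-1/2$. There is a subspace $X$ of $L_p[0,1]$ with an unconditional basis $\Psi$ such that*
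$$\Lambda_{m,n}(\Psi,X)\gg m^{1+\gamma^2/24}/n,\qquad1\le m\le n.$$

We first construct finite-dimensional spaces. For a natural number $u$ put
$$N:=2^u,\qquad k:=[N^{\gamma/8}],\qquad m_u:=kN^2.$$
A Hamming ball of radius $u/4$ occupies at most the fraction $e^{-u/8}$ of $\{0,1\}^u$, and $k\le e^{u/8}$. Hence there are words $\omega_1,\dots,\omega_k\in\{0,1\}^u$ at mutual distances at least $u/4$. Let $A_j$ be the graph of $\omega_j$, regarded as a subset of $V:=\{1,\dots,u\}\times\{0,1\}$. Then $\#A_j=u$, and $\#(A_j\setminus A_{j'})\ge u/4$ for $j\ne j'$.

Let $Z:=\{0,1\}^V$, so that $\#Z=N^2$. A *$j$-row* is a class of points of $Z$ that agree outside $A_j$. A *$j$-column* is a class of points that agree on $A_j$. For each $j$ there are $N$ rows and $N$ columns, each with $N$ points. A $j$-row meets each $j$-column in exactly one point. For $j'\ne j$ it meets each $j'$-column either in no point or in
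$$M_{j,j'}:=2^{\#(A_j\setminus A_{j'})}\ge N^{1/4}$$
points.

Let $X_u$ be the space of functions $f(z,j,a)$, where $z\in Z$, $1\le j\le k$, $1\le a\le2k$, with the norm $\|f\|:=\|f\|'+k\|f\|''$, where
$$\|f\|':=\Big(\sum_{z,a}\Big(\sum_j|f(z,j,a)|^2\Big)^{p/2}\Big)^{1/p},$$
$$\|f\|'':=\Big(\sum_j\ \sum_{j\text{-columns }W}\Big(\sum_{z\in W}\sum_a|f(z,j,a)|^2\Big)^{p/2}\Big)^{1/p}.$$
The coordinate basis $\Psi_u$ is 1-unconditional, and $X_u$ is 2-isomorphic to a subspace of $\ell_p(\ell_2)$.

**Lemma 4.1.** *For $m=m_u$ and $n\ge m$ we have $\Lambda_{m,n}(\Psi_u,X_u)\ge k^\gamma m/(48n)$.*

**Proof.** Put $h:=\lceil2n/m\rceil\le3n/m$. We may assume that $h\le k$, since otherwise the claimed bound is less than one. Let $P$ be as in Definition 1.1, with Lipschitz constant $\lambda\ge1$.

Let $\pi=(\pi_z)_{z\in Z}$ be independent uniformly distributed permutations of $\{1,\dots,2k\}$. Define the disjoint sets
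$$B:=\{(z,j,\pi_z(j)):z\in Z,\ j\le k\},\qquad S:=\{(z,j,\pi_z(k+l)):z\in Z,\ j\le k,\ 1\le l\le h\},$$
of cardinalities $m$ and $hm$. Put
$$f_\pi:=\chi_B+\chi_S,\qquad\xi_\pi:=\min(1,|P(f_\pi)|).$$
Let $\beta$ and $\alpha$ be the expectations of the mean values of $\xi_\pi$ over $B$ and over $S$, respectively. Since $P(f_\pi)\in\Sigma_n$,
$$\alpha\le n/(hm)\le1/2. \tag{4.1}$$

We next show that $\beta$ is close to 1. Since $N^\gamma\ge k^8$,
$$\sigma_m(f_\pi)\le\|\chi_S\|=m^{1/p}\big(h^{1/p}k^{-\gamma}+kh^{1/2}N^{-\gamma}\big)\le2hk^{-\gamma}m^{1/p}.$$
Different elements of $B$ have different pairs $(z,a)$. Hence the mean value of $|f_\pi-P(f_\pi)|$ over $B$ is at most $m^{-1/p}\|f_\pi-P(f_\pi)\|'$. By (1.1),
$$1-\beta\le4\lambda hk^{-\gamma}. \tag{4.2}$$

Finally we compare $\alpha$ and $\beta$. Fix $j$, a $j$-row $Q$, and $l\le h$. Let $\pi'$ be obtained from $\pi$ by exchanging the values $\pi_z(j)$ and $\pi_z(k+l)$ for every $z\in Q$. Then $\pi'$ has the same distribution as $\pi$.

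The function $f_\pi-f_{\pi'}$ equals $\pm1$ at the points $(z,j',a)$ for which $z\in Q$, $j'\ne j$, and $a$ is one of the two exchanged values. It vanishes elsewhere. Therefore
$$\|f_\pi-f_{\pi'}\|'\le(2N)^{1/p}k^{1/2},$$
$$\|f_\pi-f_{\pi'}\|''=\Big(\sum_{j'\ne j}\frac N{M_{j,j'}}(2M_{j,j'})^{p/2}\Big)^{1/p}\le(2kN)^{1/p}N^{-\gamma/4}\le2N^{1/p}k^{-1}.$$
It follows that $\|f_\pi-f_{\pi'}\|\le4N^{1/p}k^{1/2}$.

The points $z\in Q$ lie in different $j$-columns, and $\pi_z(j)=\pi'_z(k+l)$ for them. Thus
$$\frac1N\sum_{z\in Q}\big|\xi_\pi(z,j,\pi_z(j))-\xi_{\pi'}(z,j,\pi'_z(k+l))\big|\le N^{-1/p}\|P(f_\pi)-P(f_{\pi'})\|''\le4\lambda k^{-1/2}.$$
Taking expectations and averaging over $j$, $Q$ and $l$, we obtain
$$\beta-\alpha\le4\lambda k^{-1/2}. \tag{4.3}$$
Since $\gamma\le1/2$, inequalities (4.1)–(4.3) give $1/2\le8\lambda hk^{-\gamma}$. The lemma follows from $h\le3n/m$. ∎

**Proof of Theorem 4.1.** Let $X$ be the $\ell_p$-sum of the spaces $X_u$, and let $\Psi$ be its coordinate basis. The space $X$ is isomorphic to a subspace of $\ell_p(\ell_2)$, and hence, by Khintchine's inequality, to a subspace of $L_p[0,1]$. An isomorphism changes $\Lambda_{m,n}$ by at most a constant factor.

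The projection of $X$ onto $X_u$ has norm one and does not increase the number of terms. Therefore
$$\Lambda_{m,n}(\Psi,X)\ge\Lambda_{m_u,n}(\Psi_u,X_u)\qquad\text{whenever }m_u\le m.$$
For $m<m_1$ the theorem is trivial. Otherwise take the largest $u$ with $m_u\le m$. Then $m_u\asymp m$, and $k\gg m^{\gamma/24}$ because $m_u\le N^3$. It remains to apply Lemma 4.1. ∎

We do not know whether $\Lambda_{m,2m}$ is bounded for every unconditional basic sequence in $L_p$ throughout the range $2<p<\infty$.
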